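\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{graphicx}
\usepackage{fullpage}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\KL}{KL}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\sumT}{\sum_{t=1}^T}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Minimax Surrogate Regret of Online Multiclass Classification\\ in Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the optimal surrogate regret of full information online classification with $K$ classes, $d$ features and comparators of norm at most $B$. For the hinge and smooth hinge losses it is $\min\{KB^2, B\sqrt{dK/\ln(edK/B^2)}\}$ if $B^2\le dK$, and $dK\ln(eB^2/(dK))$ otherwise. For the logistic loss it is $dK\ln(1+B^2/(dK))$. The upper bounds hold for all parameters and horizons. The lower bounds hold once $d$ and $B$ exceed thresholds polylogarithmic in $K$. These rates never exceed the $O(KB^2)$ bound of \textsc{Gaptron} or the later $O(B^2)$ bound for the logistic loss, and for large $B$ they replace quadratic growth by logarithmic growth. In polynomial time we attain the optimal logistic rate, and the hinge rates up to a factor $O(\ln K)$. With bandit feedback, an inefficient variant has regret $O(\frac{dK^2}{\ln K}\ln(2+B))$ for all three losses.
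\end{abstract}

\section{Introduction}\label{sec:intro}

An online classifier sees feature vectors $x_t\in\reals^d$ one at a time and must guess their labels $y_t\in\{1,\dots,K\}$. With full information it is then told $y_t$. With bandit feedback it is told only whether its guess $y_t'$ was right. Its mistakes are usually compared with a convex surrogate loss $\ell_t$ of a linear predictor $U\in\reals^{K\times d}$:
\[
\E\Big[\sumT \id[y_t'\ne y_t]\Big]=\E\Big[\sumT \ell_t(U)\Big]+\regret_T(U).
\]
We call $\regret_T(U)$ the (surrogate) regret, and we assume $\|x_t\|\le1$ and $\|U\|\le B$.

The \textsc{Gaptron} algorithm of \citet{hoeven2020} has full information regret $O(KB^2)$, independent of $T$, for the logistic, hinge and smooth hinge losses. This bound and its successors ignore the dimension and pay quadratically for the norm. We find the optimal dependence on $K$, $d$ and $B$ together. Write $n=dK$ and
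\begin{equation}\label{eq:Phi}
\Phi(B)=\begin{cases}
\min\Big\{KB^2,\ B\sqrt{\dfrac{n}{\ln(en/B^2)}}\Big\}&\text{if }B^2\le n,\\[2mm]
n\ln(eB^2/n)&\text{if }B^2>n.
\end{cases}
\end{equation}
Our algorithm, \textsc{Gapmix}, has regret $O(\Phi(B))$ for both hinge losses and regret at most $\frac n2\log_2(1+B^2/n)$ for the logistic loss. We prove matching lower bounds. Thus the optimal hinge regret is quadratic in $B$ only up to $B^2\approx d/(K\ln K)$. It is then nearly linear up to $B^2=dK$, and logarithmic afterwards. For example, when $d=K=B^2$ it is of order $K^{3/2}/\sqrt{\ln K}$, whereas the bound of \textsc{Gaptron} is of order $K^2$.

The proofs rest on two ideas. The first is an elimination step, which reduces prediction to an inequality averaged over a set of $k$ surviving labels. The surrogate gap available on this set pays for adding Gaussian noise to the comparator, at a noise level independent of $T$. The second idea is to split the margin into dyadic ranges and to learn each range with its own noise level and learning rate.

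Table~\ref{tab:overview} summarizes the bounds. In the full information setting, \citet{hoeven2020} introduced the surrogate gap, building on the work of \citet{neu2020} on abstention. With the dimension unrestricted, \citet{hoeven2021} proved an $\Omega(KB^2)$ lower bound for the smooth hinge loss. For the logistic loss, \citet{sakaue2024} proved an $O(B^2)$ upper bound and an $\Omega(B^2/\ln^2K)$ lower bound. Bayesian mixtures give logistic regret that is logarithmic in $B$ but grows with $T$ \citep{kakade2005,foster2018,digennaro2026}.

The bandit setting is due to \citet{kakade2008}. Efficient algorithms with regret of order $\sqrt T$, up to logarithms, were given by \citet{beygelzimer2017}, \citet{foster2018}, \citet{hoeven2020} and \citet{shibukawa2025}. Inefficient algorithms with mistake bounds independent of $T$ are known for separable data \citep{daniely2013} and for finitely many experts \citep{filmus2024}. Our bandit results carry the logarithmic dependence on $B$ over to this setting, for arbitrary data.

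\begin{table}[t]
\caption{Orders of the surrogate regret. Here $n=dK$, $N=n/\ln K$, and $\Phi$ is defined in \eqref{eq:Phi}. Starred bounds are matched by our lower bounds under mild conditions on $d$ and $B$.}\label{tab:overview}
\centering
\resizebox{\textwidth}{!}{\begin{tabular}{llccl}
\hline
Reference&Loss&Full information&Bandit&Time per round\\
\hline\hline
\citet{hoeven2020}&all three&$KB^2$&$KB\sqrt T$&$O(dK)$\\
\citet{sakaue2024,shibukawa2025}&logistic&$B^2$&$B\sqrt{KT}$&$O(dK)$\\
\citet{foster2018}&logistic&$n\ln(e+BT/n)$&$K\sqrt{dT\ln(e+BT/n)}$&polynomial\\
\hline
Theorem \ref{th:log}&logistic&$n\ln(1+B^2/n)$ $^\star$&--&polynomial\\
Theorems \ref{th:poly}, \ref{th:smooth}&(smooth) hinge&$\Phi(B)\ln K$&--&polynomial\\
Theorems \ref{th:hinge}, \ref{th:smooth}, \ref{th:bhinge}&(smooth) hinge&$\Phi(B)$ $^\star$&$K\min\{KB^2,N\ln(1+B/\sqrt N)\}$&inefficient\\
Theorem \ref{th:blog}&logistic&--&$KN\ln(1+B^2/N)$&inefficient\\
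\hline
\end{tabular}}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Let $[K]=\{1,\dots,K\}$ with $K\ge2$, and let $n=dK$ and $N=n/\ln K$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $v_+=\max\{v,0\}$ and $v_-=(-v)_+$. The matrix $Z\in\reals^{K\times d}$ has independent standard Gaussian entries, and $\gauss(U,\sigma^2)$ is the law of $U+\sigma Z$. The entries of $Zx$ are independent centered Gaussians with variance $\|x\|^2$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute, and $C_0$ is a sufficiently large absolute constant.

\subsection{Multiclass Classification}

In round $t$ the environment chooses $(x_t,y_t)$, possibly using the learner's earlier predictions, and reveals $x_t$. The learner draws $y_t'$ from a distribution $p_t$ and receives its feedback. The comparator $U$ is fixed in advance. We assume $\|x_t\|\le1$ and $\|U\|\le B$. By rescaling, this covers $\|x_t\|\le X$ and $\|U\|\le D$ with $B=DX$. A lower bound of $R$ means that for every learner there are a horizon, an environment and such a $U$ with $\regret_T(U)\ge R$. Our full information lower bounds use oblivious environments.

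For scores $\theta\in\reals^K$, a set $S\subseteq[K]$ with $|S|\ge2$, and $y\in S$, define
\[
m^S_y(\theta)=\theta_y-\max_{z\in S\setminus\{y\}}\theta_z,\qquad
\pi^S_y(\theta)=\frac{e^{\theta_y}}{\sum_{z\in S}e^{\theta_z}}.
\]
We omit $S$ when $S=[K]$. Note that $m_y^S\ge m_y$ and $\pi_y^S\ge\pi_y$. The surrogate loss is $\ell_t(U)=\ell(Ux_t,y_t)$, where $\ell$ is specified in Section~\ref{sec:full}.

\section{\textsc{Gapmix}}\label{sec:gapmix}

\textsc{Gapmix} maintains distributions $P_{t,1},\dots,P_{t,I}$ on $\reals^{K\times d}$. Distribution $i$ has a temperature $\tau_i>0$ and a noise level $\sigma_i>0$. A \emph{gain} is a tuple $g=(g_1,\dots,g_I)$ of real Lipschitz functions on $\reals^{K\times d}$ that are bounded above. Its \emph{value} at $U$ and its \emph{price} in round $t$ are
\[
\bar g(U)=\sum_i\E[g_i(U+\sigma_iZ)],\qquad
\Lambda_t(g)=\sum_i\tau_i\ln\E_{W\sim P_{t,i}}\big[e^{g_i(W)/\tau_i}\big].
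\]
At the end of round $t$ the learner selects a gain $g_t$ and updates
\begin{equation}\label{eq:update}
dP_{t+1,i}(W)\propto e^{g_{t,i}(W)/\tau_i}\,dP_{t,i}(W).
\end{equation}
Unless stated otherwise we use the default priors $P_{1,i}=\gauss(0,\sigma_i^2+B^2/n)$.

The first lemma is the standard exponential weights inequality. Comparing with a Gaussian centered at $U$ follows \citet{kakade2005} and the PAC-Bayesian margin analysis of \citet{langford2002}. Proofs for this section are in Appendix~\ref{app:gapmix}.

\begin{lemma}\label{lem:potential}
Let $\cost(U)=\sum_i\tau_i\KL(\gauss(U,\sigma_i^2)\,\|\,P_{1,i})$. For every sequence of gains and every $U$,
\[
\sumT\big(\bar g_t(U)-\Lambda_t(g_t)\big)\le\cost(U).
\]
With the default priors and $\|U\|\le B$,
\begin{equation}\label{eq:cost}
\cost(U)\le\frac n2\sum_i\tau_i\ln\Big(1+\frac{B^2}{n\sigma_i^2}\Big).
\end{equation}
There are also priors, independent of $B$, for which $\cost(U)\le\sum_i\tau_i\big(2+\frac{5n}2\ln(1+\frac{\|U\|^2}{n\sigma_i^2})\big)$ for all $U$.
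\end{lemma}

By the last statement, every regret bound that we derive from \eqref{eq:cost} also holds with $\|U\|$ in place of $B$, without knowledge of $\|U\|$. This costs a factor $5$ and an additive term $2\sum_i\tau_i$, which is $O(1)$ in the full information setting. Our running time claims assume that $B$ is known.

Call $g$ a \emph{certificate} for label $y$ in round $t$ if
\[
1-\ell(Ux_t,y)\le\bar g(U)\qquad\text{for all }U.
\]
The learner aims to find a certificate for every label, and to predict each label with probability at least the price of its certificate. The prices play the role of the generalized prediction in the Aggregating Algorithm \citep{vovk1990}. The difficulty is that their \emph{positive parts} must sum to at most one, while averaging arguments control only their signed sum. Algorithm~\ref{alg:full} resolves this by discarding a label with nonpositive price and building new certificates for the remaining labels. When a single label $y$ remains it uses the constant certificate $g_t^{\{y\},y}=(1,0,\dots,0)$, which has price $1$.

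\begin{algorithm}[t]
\caption{\textsc{Gapmix}}\label{alg:full}
\begin{algorithmic}[1]
\Require Parameters $(\tau_i,\sigma_i,P_{1,i})_{i\le I}$ and certificates $g_t^{S,y}$ for $y\in S\subseteq[K]$
\For{$t=1,2,\dots$}
\State Receive $x_t$ and set $S=[K]$
\While{some $y\in S$ has $\Lambda_t(g_t^{S,y})\le0$}
\State Set $g_t^y=g_t^{S,y}$ for one such $y$, then remove $y$ from $S$
\EndWhile
\State Set $g_t^y=g_t^{S,y}$ for all $y\in S$
\State Choose a distribution $p_t$ on $S$ with $p_t(y)\ge\Lambda_t(g_t^y)$ for all $y\in S$
\State Predict $y_t'\sim p_t$, receive $y_t$, and apply \eqref{eq:update} with $g_t=g_t^{y_t}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:elim}
Suppose that, for every round $t$ and every $S$ with $|S|\ge2$, each $g_t^{S,y}$ is a certificate for $y$ and
\begin{equation}\label{eq:budget}
\sum_{y\in S}\Lambda_t(g_t^{S,y})\le1.
\end{equation}
Then Algorithm~\ref{alg:full} is well defined and $\regret_T(U)\le\cost(U)$ for all $T$ and $U$.
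\end{lemma}

\section{Full Information Multiclass Classification}\label{sec:full}

We now construct certificates for each loss. Throughout, $k=|S|\ge2$. By \emph{polynomial time} we mean that round $t$ takes a number of arithmetic operations polynomial in $d$, $K$, $t$ and $\ln(2+B)$.

\subsection{Logistic Loss}\label{sec:log}

As in \citet{hoeven2020} and \citet{sakaue2024}, the logistic loss is $\ell(\theta,y)=-\log_2\pi_y(\theta)$. One distribution suffices, with
\begin{equation}\label{eq:logcert}
\tau=\frac1{\ln2},\qquad\sigma=1,\qquad g_t^{S,y}(W)=1+\frac{1-1/k}{2\ln2}+\log_2\pi_y^S(Wx_t).
\end{equation}

\begin{theorem}\label{th:log}
For the logistic loss, Algorithm~\ref{alg:full} with \eqref{eq:logcert} satisfies, for all $T$ and $\|U\|\le B$,
\[
\E\Big[\sumT\id[y_t'\ne y_t]\Big]\le\E\Big[\sumT\ell_t(U)\Big]+\frac{dK}2\log_2\Big(1+\frac{B^2}{dK}\Big).
\]
A polynomial time implementation satisfies this bound with $1$ added. If $d\ge C_0\ln^2K$ and $B\ge C_0\ln K$, every learner has regret $\Omega(dK\ln(1+B^2/(dK)))$.
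\end{theorem}

The proof is in Appendices~\ref{app:log} and~\ref{app:lower}. The regret term is at most $B^2/(2\ln2)$, which is a factor $2K$ below the bound of \textsc{Gaptron}. It has the order of the bound of \citet{sakaue2024} when $B^2\le n$, and it grows only logarithmically afterwards. The lower bound also removes their $\ln^2K$ gap.

The algorithm of \citet{foster2018} has regret $O(n\ln(e+BT/n))$. It solves the harder problem of controlling its own logistic loss. Theorem~\ref{th:log} shows that, when only mistakes are counted, logarithmic dependence on $B$ requires no dependence on $T$.

\subsection{Multiclass Hinge Loss}\label{sec:hinge}

We use the standard hinge loss $\ell(\theta,y)=(1-m_y(\theta))_+$ of \citet{crammer2001}, so that $1-\ell(\theta,y)=\min\{1,m_y(\theta)\}$.\footnote{\citet{hoeven2020} sets this loss to zero in rounds where the iterate of \textsc{Gaptron} is confidently correct. That variant depends on the algorithm, and bounds for it imply bounds for the standard loss.} Small margins matter here, because a comparator with margin $2/K$ already beats uniform guessing. We therefore treat each scale of the margin separately, in the spirit of chaining \citep{gaillard2015}.

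For $j\ge1$ let $\delta_j=2^{-j}$ and $\phi_j(v)=\min\{(v-\delta_j)_+,\delta_j\}$. Define the \emph{stake} on label $y$ at scale $j$, and the resulting payoff, by
\begin{equation}\label{eq:stakes}
b^S_{j,y}(\theta)=\phi_j\big(2m^S_y(\theta)\big),\qquad
G^S_{j,y}(\theta)=b^S_{j,y}(\theta)-\frac14\sum_{z\in S\setminus\{y\}}b^S_{j,z}(\theta).
\end{equation}
At each scale at most one label has a positive stake. The payoffs dominate the truncated margin, up to a small offset, even when each scale sees its own noisy scores.

\begin{lemma}\label{lem:scales}
Let $J(k)=\lceil\log_2k\rceil+7$. For $j\le J(k)$ let $\xi_j$ have centered Gaussian entries with standard deviation at most $\delta_j/(40\sqrt{\ln k})$. Then for all $\theta$ and $y\in S$,
\[
\min\{1,m_y^S(\theta)\}\le\frac1{64k}+\sum_{j=1}^{J(k)}\E\big[G^S_{j,y}(\theta+\xi_j)\big].
\]
\end{lemma}

The noise that scale $j$ tolerates depends on $k$, so we assign scales to distributions with a shift $u(k)=\lceil\log_4\log_2k\rceil$. Set
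\begin{equation}\label{eq:hingepar}
I=J(K)+u(K),\qquad\sigma_i=\frac{2^{-i}}{40},\qquad\tau_i=\frac{100\cdot2^{-i}}{\sqrt i}.
\end{equation}
For $j=1,\dots,J(k)$, component $j+u(k)$ of $g_t^{S,y}$ is $W\mapsto G^S_{j,y}(Wx_t)$. The other components are zero. Finally, add the constant $1/(64k)$ to the first component.

\begin{theorem}\label{th:hinge}
For the hinge loss, Algorithm~\ref{alg:full} with these settings satisfies, for all $T$ and $\|U\|\le B$,
\[
\E\Big[\sumT\id[y_t'\ne y_t]\Big]\le\E\Big[\sumT\ell_t(U)\Big]+O(\Phi(B)).
\]
If $d\ge C_0\ln K$ and $B\ge C_0$, every learner has regret $\Omega(\Phi(B))$.
\end{theorem}

The payoffs in \eqref{eq:stakes} are not concave, and we do not know how to compute their prices efficiently. A single distribution with concave certificates loses only a logarithm.

\begin{theorem}\label{th:poly}
For the hinge loss there is a polynomial time learner with $\regret_T(U)\le O(\Phi(B)\ln K)+1$ for all $T$ and $\|U\|\le B$.
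\end{theorem}

The proofs are in Appendices~\ref{app:hinge} and~\ref{app:lower}. Since $\Phi(B)\le KB^2$, Theorem~\ref{th:hinge} is never worse in order than the bound of \textsc{Gaptron}, and it identifies when that bound is optimal. The second-order \textsc{Perceptron} has logarithmic regret for a family of losses indexed by $\kappa$ \citep{orabona2012}, but its bound diverges like $1/\kappa$ as the loss approaches the hinge loss. Continuous exponential weights on a hinge loss were used by \citet{foster2018contextual} to obtain regret of order $\sqrt T$ in contextual bandits.

\subsection{Smooth Multiclass Hinge Loss}\label{sec:smooth}

With $m=m_y(\theta)$, the smooth hinge loss equals $1-2m$ for $m\le0$ and $(1-m)_+^2$ for $m>0$.

\begin{theorem}\label{th:smooth}
The bounds of Theorems~\ref{th:hinge} and~\ref{th:poly} also hold for the smooth hinge loss, with the learners run at radius $2B$.
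\end{theorem}
\begin{proof}
The smooth hinge loss of $U$ is at least $(1-2m)_+$, which is the hinge loss of $2U$, and $\Phi(2B)=O(\Phi(B))$. This gives the upper bounds. The comparators in Appendix~\ref{app:lower} have $m\ge0$ in every round, and there the smooth hinge loss is at most the hinge loss. This gives the lower bound.
\end{proof}

\section{Bandit Multiclass Classification}\label{sec:bandit}

With bandit feedback we keep the update \eqref{eq:update} and predict directly from the stakes. Suppose we are given positive $\Delta_1,\dots,\Delta_I$ with sum at most $1$, and Lipschitz stakes $b_{j,y}:\reals^K\to[0,\infty)$ with $\sum_yb_{j,y}\le\Delta_j$. Put $s_j=\sum_yb_{j,y}$ and $G_{j,y}=\frac54b_{j,y}-\frac14s_j$, which agrees with \eqref{eq:stakes}.

Algorithm~\ref{alg:bandit} predicts deterministically when some label has expected stake at least $5/6$, and then learns only from a mistake. Otherwise it explores at a constant rate and uses importance weighting, as in \textsc{Exp4} \citep{auer2002}. The penalty on wrong stakes pays for the variance of the estimates.

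\begin{algorithm}[t]
\caption{\textsc{Gapmix} with bandit feedback}\label{alg:bandit}
\begin{algorithmic}[1]
\Require Stakes $b_{j,y}$, noise levels $\sigma_j$, and temperatures $\tau_j=\Delta_j/\lambda$, where $\lambda=\ln K/(160K)$
\For{$t=1,2,\dots$}
\State Receive $x_t$, and set $\beta_y=\sum_j\E_{W\sim P_{t,j}}[b_{j,y}(Wx_t)]$ and $\beta=\sum_y\beta_y$
\If{some label $a$ has $\beta_a\ge5/6$}
\State Predict $y_t'=a$ and set $g_{t,j}(W)=-\frac54\id[a\ne y_t]\,b_{j,a}(Wx_t)$
\Else
\State Set $q_y=\beta_y/\beta$ (or $1/K$ if $\beta=0$) and $p_t(y)=\frac{63}{64}q_y+\frac1{64K}$
\State Predict $y_t'\sim p_t$ and set $g_{t,j}(W)=\frac54\frac{\id[y_t'=y_t]}{p_t(y_t')}b_{j,y_t'}(Wx_t)-\frac14s_j(Wx_t)$
\EndIf
\State Apply \eqref{eq:update}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:bandit}
Suppose that $\ell\ge0$ and that, for all $U$, $y$ and $\|x\|\le1$,
\begin{equation}\label{eq:bcond}
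1-\ell(Ux,y)\le\frac1{64K}+\sum_j\E\big[G_{j,y}((U+\sigma_jZ)x)\big].
\end{equation}
Then Algorithm~\ref{alg:bandit} satisfies, for all $T$ and $\|U\|\le B$,
\[
\regret_T(U)\le\cost(U)\le80KN\sum_j\Delta_j\ln\Big(1+\frac{B^2}{n\sigma_j^2}\Big).
\]
\end{lemma}

The upper bounds of this section are proved in Appendix~\ref{app:bandit}, and the lower bound in Appendix~\ref{app:lower}.

\subsection{Bandit Logistic Loss}

\begin{theorem}\label{th:blog}
Let $I=1$, $\Delta_1=1$, $b_{1,y}=\pi_y$ and $\sigma_1=1/(80\sqrt{\ln K})$. For the logistic loss, all $T$ and $\|U\|\le B$, Algorithm~\ref{alg:bandit} satisfies
\[
\regret_T(U)\le80KN\ln(1+6400B^2/N).
\]
\end{theorem}

Besides their $\sqrt T$ bounds, \textsc{Gaptron} guarantees $O(K^2B^2e^{2B})$ and the algorithm of \citet{foster2018} guarantees $O(dK^2e^{2B}\ln(e+BT/n))$. In Theorem~\ref{th:blog} the dependence on $B$ is logarithmic, but unlike those algorithms ours is not efficient.

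\subsection{Bandit Hinge and Smooth Hinge Losses}

\begin{theorem}\label{th:bhinge}
Let $I=J(K)$, $\Delta_j=\delta_j$, $b_{j,y}=b_{j,y}^{[K]}$ and $\sigma_j=\delta_j/(40\sqrt{\ln K})$. For the hinge loss, all $T$ and $\|U\|\le B$, Algorithm~\ref{alg:bandit} satisfies
\[
\regret_T(U)=O\Big(K\min\big\{KB^2,\ N\ln(1+B/\sqrt N)\big\}\Big).
\]
Suppose $d\ge C_0\ln K$ and $B\ge C_0$. Against adaptive environments this order is optimal if $B^2\le N$, and every learner has regret $\Omega(KN)$ if $B^2>N$. The same bounds hold for the smooth hinge loss, with the algorithm run at radius $2B$.
\end{theorem}

In particular, for $N/K^2\le B^2\le N$ the optimal regret is $\Theta(BK^{3/2}\sqrt{d/\ln K})$. The factor $K/\ln K$ in Lemma~\ref{lem:bandit} also appears in the optimal bandit mistake bound for finitely many experts \citep{filmus2024}.

\section{Conclusion}

We have determined the minimax full information surrogate regret for all three losses analyzed with \textsc{Gaptron}, except when $d$ or $B$ is below a threshold polylogarithmic in $K$. The improved regret has a computational cost. Our polynomial time learners integrate log-concave functions and are much slower than gradient descent, and for the hinge losses they may lose a factor $\ln K$. Our bandit learner is inefficient. Its hinge bounds are shown to be optimal only against adaptive environments and for $B^2\le N$, and we have no matching bandit lower bound for the logistic loss. We leave these gaps to future work.

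\appendix

\section{Details of Section \ref{sec:gapmix}}\label{app:gapmix}

\begin{proof}[Proof of Lemma \ref{lem:potential}]
The updates telescope:
\[
\sumT\Big(g_{t,i}(W)-\tau_i\ln\E_{P_{t,i}}[e^{g_{t,i}/\tau_i}]\Big)=\tau_i\ln\frac{dP_{T+1,i}}{dP_{1,i}}(W).
\]
Under $Q=\gauss(U,\sigma_i^2)$, the right side has expectation $\tau_i(\KL(Q\|P_{1,i})-\KL(Q\|P_{T+1,i}))\le\tau_i\KL(Q\|P_{1,i})$. Summing over $i$ proves the first claim. Inequality \eqref{eq:cost} follows from
\begin{equation}\label{eq:kl}
\KL\big(\gauss(U,\sigma^2)\,\|\,\gauss(0,s^2)\big)=\frac n2\Big(\frac{\sigma^2+\|U\|^2/n}{s^2}-1+\ln\frac{s^2}{\sigma^2}\Big).
\end{equation}
For the last claim, mix the priors $\gauss(0,\sigma_i^2(1+v/n))$, $v=0,1,\dots$, with weights $1/((v+1)(v+2))$. Let $a=\|U\|^2/\sigma_i^2$ and keep only the term $v=\lfloor a\rfloor$. By \eqref{eq:kl}, the divergence is at most $\frac12+\frac n2\ln(1+a/n)+\ln2+2\ln(1+a)$. Now use $\ln(1+a)\le n\ln(1+a/n)$.
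\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:elim}]
A singleton has price $1$, so the loop stops at a nonempty set $S$. The surviving prices are positive and sum to at most $1$, so $p_t$ exists. Each discarded label has nonpositive price. Hence $p_t(y)\ge\Lambda_t(g_t^y)$ for every $y\in[K]$, and
\[
1-p_t(y_t)-\ell_t(U)\le\bar g_t(U)-\Lambda_t(g_t).
\]
Sum over $t$, apply Lemma~\ref{lem:potential}, and take expectations.
\end{proof}

\begin{lemma}\label{lem:implement}
In Lemma~\ref{lem:elim}, suppose that $I=1$ and $\tau\le3$, that the prior is $\gauss(0,s^2)$, and that \eqref{eq:budget} holds with $3/4$ in place of $1$. Suppose also that the certificates are concave, $O(1)$-Lipschitz, at most $2$, and can be evaluated in polynomial time. Then regret $\cost(U)+1$ is attainable with $\mathrm{poly}(n,t,\ln(2+s/\tau))$ operations in round $t$.
\end{lemma}
\begin{proof}
We use the following consequence of the rounding and integration algorithms of \citet{lovasz2006}. If $F:\reals^n\to\reals$ is concave and $L$-Lipschitz, then $\int\exp(F(W)-\|W\|^2/(2s^2))\,dW$ can be estimated within a factor $1\pm\varepsilon$, with probability $1-\zeta$, using $\mathrm{poly}(n,1/\varepsilon,\ln(1/\zeta),\ln(2+sL))$ operations and evaluations of $F$.

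Round $t$ needs at most $K^2$ prices. Each is $\tau$ times the logarithm of a ratio of two such integrals, with $L=O(t/\tau)$. We can therefore replace every price $r$ by an estimate $\hat r$ so that, with probability at least $1-1/(2t(t+1))$, all estimates in the round satisfy $r\le\hat r\le r+1/(4K)$. Singletons keep their exact price. Run Algorithm~\ref{alg:full} with the estimates, and predict arbitrarily if $p_t$ does not exist.

When the estimates are accurate, the surviving ones sum to at most $1$, and $p_t(y)\ge\Lambda_t(g_t^y)$ for all $y$. Otherwise $g_t$ is still a certificate for $y_t$, and $\Lambda_t(g_t)-p_t(y_t)\le2$. The proof of Lemma~\ref{lem:elim} thus loses at most $\sum_t1/(t(t+1))\le1$ in expectation.
\end{proof}

\section{Details of Full Information Multiclass Classification (Section \ref{sec:full})}

\subsection{Details of Section \ref{sec:log}}\label{app:log}

\begin{proof}[Proof of the upper bounds in Theorem \ref{th:log}]
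The function $f(\theta)=\ln\sum_{z\in S}e^{\theta_z}$ has Laplacian $1-\sum_{z\in S}\pi_z^S(\theta)^2\le1-1/k$. Since $\|x_t\|\le1$, the heat equation gives $\E[f(\theta+Zx_t)]\le f(\theta)+(1-1/k)/2$. As $\ln\pi_y^S(\theta)=\theta_y-f(\theta)$, it follows that
\[
\bar g_t^{S,y}(U)\ge1+\log_2\pi_y^S(Ux_t)\ge1-\ell(Ux_t,y).
\]
So $g_t^{S,y}$ is a certificate. Its price is $1+\frac{1-1/k}{2\ln2}+\log_2q_y$, where the numbers $q_y=\E_{W\sim P_t}[\pi_y^S(Wx_t)]$ sum to one over $S$. By concavity of the logarithm,
\[
\sum_{y\in S}\Lambda_t(g_t^{S,y})\le k\Big(1+\frac{1-1/k}{2\ln2}-\log_2k\Big).
\]
This equals $1/(2\ln2)<3/4$ for $k=2$ and is negative for $k\ge3$. Lemma~\ref{lem:elim} and \eqref{eq:cost} give the regret bound, and Lemma~\ref{lem:implement} gives the implementation.
\end{proof}

\subsection{Details of Section \ref{sec:hinge}}\label{app:hinge}

\begin{proof}[Proof of Lemma \ref{lem:scales}]
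Drop the superscript $S$, and write $J=J(k)$ and $m=m_y(\theta)$. The intervals $[\delta_j,2\delta_j]$, $j\le J$, tile $[\delta_J,1]$. So for $v\ge0$,
\[
\min\{1,v\}-\delta_J\le\sum_{j\le J}\phi_j(v)\le v.
\]
Put $H_j=\phi_j(m_+)-\frac14\phi_j(4m_-)$. Since $\delta_J\le1/(128k)$, we get $\sum_jH_j\ge\min\{1,m\}-1/(128k)$.

Let $\theta'=\theta+\xi_j$, and suppose $|\xi_{j,z}|\le\delta_j/8$ for all $z\in S$. Then $|m_y(\theta')-m|\le\delta_j/4$. We claim that $G_{j,y}(\theta')\ge H_j$.

First, $b_{j,y}(\theta')\ge\phi_j(m_+)$. This is trivial if $m\le\delta_j$, and otherwise it follows from $2m_y(\theta')\ge2m-\delta_j/2\ge m$. Second, suppose some $z\ne y$ has a positive stake. There is only one such $z$, and $v=m_z(\theta')>\delta_j/2$. Since $m_y(\theta')\le-v$, we have $-m\ge v-\delta_j/4\ge v/2$. Hence $b_{j,z}(\theta')=\phi_j(2v)\le\phi_j(4m_-)$. This proves the claim.

The condition on $\xi_j$ fails with probability at most $2k\cdot k^{-12.5}\le1/(160k)$. In any case $G_{j,y}(\theta')\ge-\delta_j/4\ge H_j-\frac54\delta_j$. Thus $\E[G_{j,y}(\theta')]\ge H_j-\delta_j/(128k)$. Summing over $j$ finishes the proof.
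\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:hinge}]
Fix $S$, and let $L=\log_2k\ge1$ and $i=j+u(k)$ with $j\le J(k)$. Then $i\le I$, $i\le10L$ and $\sqrt L\le2^{u(k)}\le2\sqrt L$. By \eqref{eq:hingepar},
\[
\sigma_i\le\frac{\delta_j}{40\sqrt{\ln k}},\qquad
\tau_i\ge\frac{100\,\delta_j}{2\sqrt{10}\,L}\ge\frac{10\,\delta_j}{\ln k}.
\]
The first inequality and Lemma~\ref{lem:scales} show that $g_t^{S,y}$ is a certificate.

\emph{Prices.} Fix $j$ and a score vector. Let $s\le\delta_j$ be the total stake, which lies on at most one label, and let $v=s/\tau_i\le(\ln k)/10$. Using $e^v-1\le ve^v$ and $1-e^{-v/4}\ge\frac v4e^{-v/4}$,
\[
\tau_i\sum_{y\in S}\big(e^{G^S_{j,y}/\tau_i}-1\big)
=\tau_i\big(e^v-1-(k-1)(1-e^{-v/4})\big)
\le se^{-v/4}\Big(e^{5v/4}-\frac{k-1}4\Big)\le\frac78\delta_j.
\]
The last step uses $e^{5v/4}\le k^{1/8}\le1+(k-1)/8$. Take expectations under $P_{t,i}$, use $\ln w\le w-1$, and sum over $j$. The prices sum to at most $\frac1{64}+\frac78<1$, so \eqref{eq:budget} holds.

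\emph{Regret.} Let $\rho=B^2/n$. By Lemma~\ref{lem:elim} and \eqref{eq:cost}, the regret is $O(n\Sigma)$, where
\[
\Sigma=\sum_{i=1}^I\frac{2^{-i}}{\sqrt i}\ln(1+4^i\rho).
\]
We use $\ln(1+w)\le w$ and $\sum_{i\le r}2^i/\sqrt i=O(2^r/\sqrt r)$. Since $2^I\le512K\sqrt{\log_2K}$ and $I\ge\log_2K$, they give $n\Sigma=O(KB^2)$.

If $\rho\le1$, let $r$ be the least positive integer with $4^r\rho\ge1$. Then $4^r\rho\le4$ and $r=\Theta(\ln(e/\rho))$. The terms with $i\le r$ sum to $O(\rho2^r/\sqrt r)=O(\sqrt{\rho/r})$. The remaining terms sum to at most
\[
\frac{2^{-r}}{\sqrt r}\sum_{h\ge1}2^{-h}\ln(1+4^{h+1})=O(\sqrt{\rho/r}).
\]
Hence $n\Sigma=O(B\sqrt{n/\ln(en/B^2)})$. If $\rho>1$, then $\Sigma\le\sum_i2^{-i}(\ln(1+\rho)+i\ln4)=O(\ln(e\rho))$. Together these estimates give $n\Sigma=O(\Phi(B))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:poly}]
Use one distribution, with
\[
\sigma=\frac{\min\{1,\tau\}}{8K^{3/2}},\qquad g_t^{S,y}(W)=\frac1{4k}+\min\{1,M_y(W)\},\qquad M_y(W)=m_y^S(Wx_t).
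\]
Both $m_y^S$ and $M_y$ are concave and $\sqrt2$-Lipschitz. The noise lowers $\min\{1,M_y\}$ by at most $\sigma\sqrt{2k}\le1/(4k)$ in expectation, so these gains are certificates. Note that $M_y+M_z\le0$ for $y\ne z$, and that $\max_yM_y\ge0$. To apply Lemma~\ref{lem:implement} it suffices to show
\begin{equation}\label{eq:half}
\tau\sum_{y\in S}\ln\E_{P_t}\big[e^{\min\{1,M_y\}/\tau}\big]\le\frac12.
\end{equation}

\emph{Case $B^2>n$.} Take $\tau=3$ and the default prior. If the largest truncated margin is $v\in[0,1]$, all others are at most $-v$. By $\ln w\le w-1$, the left side of \eqref{eq:half} is at most $3(e^{1/3}+e^{-1/3}-2)<1/2$. By \eqref{eq:cost},
\[
\cost(U)\le\frac{3n}2\ln(1+64K^3B^2/n)=O(\Phi(B)\ln K).
\]

\emph{Case $B^2\le n$.} If $\Phi(B)=KB^2$, run \textsc{Gaptron} instead. Its regret is at most $K^2B^2/(2(K-1))$ \citep[Theorem 2]{hoeven2020}. Otherwise $A=n/B^2$ satisfies $A/\ln(eA)\le K^2$, so $\ln(eA)=O(\ln K)$. Take $\tau=B/(500\sqrt{n\log_2K})\le1/500$ and the prior $\gauss(0,\tau^2)$. By \eqref{eq:kl},
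\[
\cost(U)\le\frac{B^2}{2\tau}+\tau n\ln(8K^{3/2})=O(B\sqrt{n\ln K})=O(\Phi(B)\ln K).
\]

It remains to verify \eqref{eq:half}. The distribution $P_t$ has a log-concave density with respect to $\gauss(0,\tau^2)$. For any such distribution, every $L$-Lipschitz $f$ satisfies $\ln\E[e^f]\le\E[f]+\tau^2L^2/2$. This is the Bakry--\'Emery criterion combined with Herbst's argument \citep[Section 5.1]{ledoux2001}. Therefore, with expectations under $P_t$,
\[
a_y:=\ln\E[e^{M_y/\tau}]\le\frac{\E[M_y]}\tau+1,\qquad
\ln\E[e^{2M_y/\tau}]\le\frac{2\E[M_y]}\tau+4.
\]
Suppose $\E[M_y]\ge\tau$ for some $y$. Then every $z\ne y$ has $a_z\le0$ and $a_y+a_z\le2$, so $\sum_{z\in S}a_z\le2$.

Suppose instead that $\E[M_y]<\tau$ for all $y$. Let $V=\max_ye^{M_y/\tau}\ge1$. The other exponentials are at most $1/V$, so
\[
\sum_{y\in S}(e^{M_y/\tau}-1)\le\Big(1-\frac1V\Big)(V-k+1)\le\frac{V^2}{4(k-1)}\le\frac1{2k}\sum_{y\in S}e^{2M_y/\tau}.
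\]
Taking expectations gives $\sum_ya_y\le e^6/2<250$. In both situations $\tau\sum_ya_y\le1/2$, which implies \eqref{eq:half}.
\end{proof}

\section{Details of Bandit Multiclass Classification (Section \ref{sec:bandit})}\label{app:bandit}

\begin{proof}[Proof of Lemma \ref{lem:bandit}]
Let $\E_t$ denote expectation given the past and $(x_t,y_t)$, and write $y=y_t$. By Lemma~\ref{lem:potential} it suffices to prove
\begin{equation}\label{eq:oneround}
\E_t\big[\id[y_t'\ne y]\big]-\ell_t(U)\le\E_t\big[\bar g_t(U)-\Lambda_t(g_t)\big].
\end{equation}

\emph{Some label $a$ has $\beta_a\ge5/6$.} If $a=y$, then $g_t=0$ and \eqref{eq:oneround} holds. If $a\ne y$, then $G_{j,y}\le b_{j,y}-\frac14b_{j,a}\le\Delta_j-\frac54b_{j,a}$. So \eqref{eq:bcond} gives
\[
1-\ell_t(U)\le1+\frac1{128}+\bar g_t(U).
\]
We have $0\le-g_{t,j}/\tau_j\le\frac54\lambda$ and $\lambda\le1/400$. Using $\ln w\le w-1$ and $e^{-v}\le1-v+v^2/2$ for $v\ge0$,
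\[
\Lambda_t(g_t)\le-\frac54\beta_a\Big(1-\frac{5\lambda}8\Big)\le-\frac{25}{24}\cdot\frac{639}{640}\le-1-\frac1{128}.
\]
These two inequalities prove \eqref{eq:oneround}.

\emph{All labels have $\beta_a<5/6$.} Now $\E_t[g_{t,j}(W)]=G_{j,y}(Wx_t)$. By \eqref{eq:bcond},
\[
1-p_t(y)-\ell_t(U)\le\E_t[\bar g_t(U)]-\tfrac{63}{64}q_y.
\]
It remains to show that $\E_t[\Lambda_t(g_t)]\le\frac{63}{64}q_y$.

Since $p_t(y)\ge1/(64K)$, we have $g_{t,j}/\tau_j\le80K\lambda=\frac12\ln K$. On this range $e^v\le1+v+\sqrt K\,v^2/2$. Also, $g_{t,j}$ is a difference of two nonnegative terms, so
\[
\E_t[g_{t,j}^2]\le\frac{25\,b_{j,y}^2}{16\,p_t(y)}+\frac{s_j^2}{16}\le\Delta_j\Big(\frac{25\,b_{j,y}}{16\,p_t(y)}+\frac{s_j}{16}\Big).
\]
As $\beta_y/p_t(y)\le\frac{64}{63}\beta$, this gives $\sum_j\E_{P_{t,j}}\E_t[g_{t,j}^2]/\tau_j\le2\lambda\beta$. With $\ln w\le w-1$ and $\lambda\sqrt K\le1/64$ we obtain
\[
\E_t[\Lambda_t(g_t)]\le\frac54\beta_y-\frac\beta4+\frac\beta{64}=\beta\Big(q_y-\frac{1-q_y}4+\frac1{64}\Big).
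\]
Recall that $0\le\beta\le1$. If $q_y\le7/8$, the bracket is at most $q_y-\frac1{64}\le\frac{63}{64}q_y$, which suffices. If $q_y>7/8$, the right side is at most $\beta_y+\frac1{64}<\frac56+\frac1{64}<\frac{63}{64}\cdot\frac78$, which also suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:blog}]
Here $G_{1,y}=1-\frac54(1-\pi_y)\in[-\frac14,1]$. Let $\theta=Ux$ and $\xi=\sigma_1Zx$. Except with probability $2K^{-11.5}\le1/(160K)$, we have $\|\xi\|_\infty\le1/16$. On this event $\pi_z(\theta+\xi)\le e^{1/8}\pi_z(\theta)$ for every $z$. Since $\frac54e^{1/8}<1/\ln2$,
\[
G_{1,y}(\theta+\xi)\ge1-\frac{1-\pi_y(\theta)}{\ln2}\ge1-\ell(\theta,y).
\]
Off this event the inequality between the outer terms fails by at most $5/4$. Thus \eqref{eq:bcond} holds, and Lemma~\ref{lem:bandit} applies with $n\sigma_1^2=N/6400$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:bhinge}]
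Condition \eqref{eq:bcond} is Lemma~\ref{lem:scales} with $S=[K]$. Let $r=40B/\sqrt N$. By Lemma~\ref{lem:bandit}, the regret is at most $80KN\sum_{j\le J(K)}\delta_j\ln(1+r^2/\delta_j^2)$. The sum is at most $r^22^{J(K)+1}=O(KB^2/N)$. It is also at most
\[
2\int_0^1\ln(1+r^2/\delta^2)\,d\delta=2\ln(1+r^2)+4r\arctan(1/r)=O(\ln(1+r)).
\]
The smooth hinge loss is handled as in Theorem~\ref{th:smooth}.
\end{proof}

\section{Details of the Lower Bounds}\label{app:lower}

We adapt three familiar devices: bisection, used for binary logistic regression by \citet{foster2018}; random labels fitted with a small margin, compare \citet{hoeven2021}; and repetition of an example under bandit feedback \citep{daniely2013,filmus2024}. In each construction the examples and the comparator are drawn before the game. Averaging then yields a fixed choice that is hard for the given learner.

For every $k\ge2$ there are $k$ unit vectors in dimension $r(k)=\lceil16\ln k\rceil\le18\ln k$ with pairwise inner products at most $1/2$. Indeed, by Hoeffding's inequality a pair of normalized random sign vectors violates this with probability at most $e^{-r(k)/8}\le k^{-2}$. Call such a family a \emph{code}, and fix a code $u_1,\dots,u_K$ in dimension $r(K)$. Our assumptions on $d$ ensure that $d':=d-r(K)-1\ge d/2\ge r(K)$.

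\begin{lemma}\label{lem:bisect}
Under the lower bound assumptions of Theorem~\ref{th:log} (logistic loss) or Theorem~\ref{th:hinge} (hinge loss), every learner has regret $\Omega(n\ln(1+B^2/n))$.
\end{lemma}
\begin{proof}
Set
\[
M=\Big\lfloor\min\Big\{\frac{B^2}{8000},\frac n6\Big\}\Big\rfloor\ge1,\qquad
h=\Big\lfloor\log_4\frac{B^2}{2000M}\Big\rfloor\ge1.
\]
Then $Mh=\Omega(n\ln(1+B^2/n))$. Form $\lfloor K/2\rfloor$ pairs of labels $(g,+),(g,-)$. There are at least $n/6$ cells $(g,i)$ with $i\in[d']$. Select $M$ of them using $\Gamma=\lceil M/d'\rceil\le\min\{M,1+2M/d\}$ pairs. For each selected cell, draw $w_{g,i}$ independently and uniformly from the midpoints of the $2^h$ equal subintervals of $[0,1]$. Set $w_{g,i}=0$ for the other cells.

Each selected cell gives $h$ rounds of bisection, starting from $[0,1]$. If $c$ is the midpoint of the current interval, the feature vector is $(u_g,e_i,-c)/\sqrt3$ and the label is $(g,\operatorname{sign}(w_{g,i}-c))$. The interval is then replaced by the half containing $w_{g,i}$. Given the past, each label is uniform on its pair. So the learner makes at least $Mh/2$ mistakes in expectation.

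Let $\nu=\ln K$ for the logistic loss and $\nu=0$ for the hinge loss. Put $b=2^{h+2}$ and $a=2b+2\nu$. For each pair in use, let row $(g,\pm)$ of $U$ be $\sqrt3(au_g,\pm bw_g,\pm b)$. All other rows are zero. Since $|w_{g,i}-c|\ge2^{-h-1}$, the true label scores at least $a+2$ and its partner at most $a-2$. Every other label scores at most $a/2+b=a-\nu$. So the hinge loss is zero, and the logistic loss is at most $\log_2(1+e^{-4}+e^{-2})<1/4$ per round. The regret is therefore at least $Mh/4$. Finally,
\[
\|U\|^2\le6(\Gamma a^2+Mb^2+\Gamma b^2)\le960\cdot4^hM+48\Gamma\nu^2\le1000\cdot4^hM+\frac{B^2}2\le B^2,
\]
where we used $d\ge\nu^2$ and $B\ge10\nu$.
\end{proof}

This proves the lower bound of Theorem~\ref{th:log}, and that of Theorem~\ref{th:hinge} for $B^2>n$. The remaining cases need examples with more than two plausible labels.

\begin{lemma}\label{lem:labels}
Let $k\in[2,K]$ be even, and let $M$ be an integer with $1\le M\le n/(288\ln k)$. There are $M$ fixed unit feature vectors, random labels, and a random matrix $V$ with the following properties. Given the earlier labels, each label is uniform on a set of size at least $k/2+1$. The matrix $V$ has margin at least $1$ on every example, and $\|V\|^2\le16M$. The last feature coordinate is unused.
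\end{lemma}
\begin{proof}
Form $\lfloor K/k\rfloor\ge K/(2k)$ disjoint groups of $k$ labels, and $\lfloor d'/r(k)\rfloor\ge d/(72\ln k)$ blocks of $r(k)$ coordinates. Let $v_1,\dots,v_k$ be a code in dimension $r(k)$. A cell $(g,h,i)$ consists of a group $g$, a block $h$ and an index $i\le k/2$. There are at least $n/(288\ln k)$ cells. The feature vector of a cell is $(u_g,e_h\otimes v_i)/\sqrt2$, padded with zeros. For each $(g,h)$ independently, label the $k/2$ cells by a uniformly random injection into group $g$. Present any $M$ cells in a fixed order. The claim about the labels is immediate.

If label $y$ of group $g$ occurs among the presented cells, let row $y$ of $V$ be $2\sqrt2\,(u_g,\sum e_h\otimes v_i)$. The sum runs over the presented cells with label $y$, of which there is at most one per block. All other rows are zero. Then $\|V\|^2\le8M+8M$. On a presented cell the true label scores $4$. Any other label in its group scores at most $2(1+\frac12)=3$, and any label outside its group scores at most $2(\frac12+1)=3$.
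\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:hinge} for $B^2\le n$]
Let $A=n/B^2$ and $\kappa=\min\{K,\sqrt{A/\ln(eA)}\}\ge1$, so that $\Phi(B)=\kappa B^2$. Take $k=\max\{2,2\lfloor\kappa/2\rfloor\}\le K$. Then $\kappa/2\le k\le2\kappa$, and $k^2\ln k\le4\kappa^2\ln(2\sqrt A)\le4A$. Hence Lemma~\ref{lem:labels} applies with $M=\lfloor k^2B^2/1152\rfloor\ge1$.

Let $U=\frac4{k+2}V$, so that $\|U\|\le16\sqrt M/k\le B$. In each round the loss of $U$ is at most $1-\frac4{k+2}$, while the learner errs with probability at least $1-\frac2{k+2}$. The regret is at least $2M/(k+2)=\Omega(kB^2)=\Omega(\Phi(B))$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:bhinge}]
It suffices to treat $B^2\le N$, since for larger $B$ we may use radius $\sqrt N$. Let
\[
k=2\lfloor K/2\rfloor,\qquad\varepsilon=\max\Big\{\frac6{k+4},\frac B{\sqrt N}\Big\}\le1,\qquad M=\Big\lfloor\frac{B^2}{288\varepsilon^2}\Big\rfloor.
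\]
Then $1\le M\le N/288$, so Lemma~\ref{lem:labels} applies. Repeat each of its examples until the learner predicts it correctly or it has appeared $k$ times. Afterwards, fill the horizon $T=Mk$ with the example $(e_d,1)$. Let $U$ be $\varepsilon V$ with entry $(1,d)$ set to $1$. Then $\|U\|^2\le B^2/18+1\le B^2$, and $U$ has zero loss on the filler.

Let $R$ be the number of appearances of a given example. Given the history before its first appearance and all earlier labels, its label is uniform on at least $k/2+1$ values. So $\Pr(R>s)\ge1-s/(k/2+1)$ for $s=0,\dots,k/2$, and $\E[R]\ge(k+4)/4$. On this example the learner makes at least $R-1$ mistakes and $U$ has total loss at most $(1-\varepsilon)R$. Its expected contribution to the regret is at least
\[
\frac{\varepsilon(k+4)}4-1\ge\frac{\varepsilon(k+4)}{12}\ge\frac{\varepsilon K}{12}.
\]
The total is $\Omega(KB^2/\varepsilon)=\Omega(K\min\{KB^2,B\sqrt N\})$, which matches the upper bound. All margins are nonnegative, so the same argument covers the smooth hinge loss.
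\end{proof}

\end{document}
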